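# A short proof of the convex envelope formula for the constrained $\ell_2-\ell_0$ problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the least squares functional restricted to $k$-sparse vectors. Bechensteen, Blanc-Féraud and Aubert computed its convex envelope for an orthogonal observation matrix and deduced a continuous relaxation. Their main theorem gives the value and all the maximizers of a concave supremum problem. Can it be proved without solving an ordered or a dual optimization problem? We show that one elementary inequality and a completion of squares suffice. The value and the full set of maximizers come from the same estimate, and signs, ties and zero entries need no separate argument. The convex envelope, the subgradient and the proximal operator follow.

**Keywords** $\ell_0$ problem · convex envelope · $k$-support norm · relaxation

## 1 Introduction

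Given $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$ and an integer $1\le k\le N$, the constrained $\ell_2-\ell_0$ problem is the minimization of

$$G_k(x)=\tfrac12\|Ax-d\|^2+\iota_{\|\cdot\|_0\le k}(x).\tag{1}$$

Here $\|x\|_0$ counts the non-zero entries of $x$, and $\iota$ equals $0$ on the constraint set and $+\infty$ elsewhere. The relaxation of (1) proposed in [4] rests on the problem

$$\sup_{y\in\mathbb R^N}\ \langle x,y\rangle-g(y),\qquad g(y)=\frac12\max_{\#I=k}\sum_{i\in I}y_i^2.\tag{2}$$

Theorem 1 of [4] solves (2). The value gives the convex envelope of $G_k$, and the maximizers give the subgradient of the relaxation. The value is half the squared $k$-support norm of $x$ [2], and polars of norms that depend only on the $k$ largest entries were described earlier by Mudholkar and Freimer [11]. We know of three kinds of proof.

*Ordered maximization* The proofs in [2, Proposition 2.1], [10, Theorem 4] and [4] use the rearrangement inequality to restrict $y$ to an ordered cone, and then merge violated constraints recursively. In [4], further arguments handle the signs and recover all maximizers. The proof of [1, Theorem 1] also starts by ordering $y$. It then maximizes over all variables but one, and locates the maximum of the resulting concave, piecewise quadratic function.

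*Variational formulas* McDonald, Pontil and Stamos [9] first use duality to write the squared norm as an infimum of $\sum_i x_i^2/\theta_i$ over a set of weights. They then find the weights with a Lagrange multiplier. A related reduction to a one-dimensional search is given in [3].

*Majorization* Kim, Tawarmalani and Richard [7, Proposition 3.4 and Theorem 3.1] build a $k$-sparse vector that majorizes $|x|$. They obtain one bound from the monotonicity of symmetric norms under majorization, and the other from a separating functional.

**Contributions and outline** The statements below are those of [4], and the contribution is the proof. We never put $x$ and $y$ in the same order. We bound $g(y)$ from below using a single set of $k$ indices, chosen *partly by the size of $x$ and partly by the size of $y$*. The objective is then at most the claimed value minus a sum of squares. This avoids the rearrangement inequality, the recursion, the dual problem and the theory of majorization, and it identifies all the maximizers at the same time.

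The closest earlier idea is that of [7]: gather the small entries of $x$ into a few entries of equal size. Our inequality (9) is a linear form of it, and is classical. It is the discrete Steffensen inequality, or bathtub principle [8, Theorem 1.14], and is dual to the sparse representation lemma of [5]. The argument for Lemma 1 also appears in [1, 4]. Both are proved here in full. Our comparison of proofs does not cover the text of [11], which we cite for priority.

Section 2 proves the main theorem, using no outside result, and deduces the envelope. Sections 3 and 4 recover the results of [4] on minimizers, the subgradient and the proximal operator.

**Notations and Assumption**

- $t_+=\max(t,0)$ and $\operatorname{sign}(0)=0$.
- $f^*(x)=\sup_y\langle x,y\rangle-f(y)$. The convex envelope of $f$ is $f^{**}$, the supremum of the affine minorants of $f$.
- Problem (2) does not depend on the numbering of the coordinates. Once $x$ is fixed, we number them so that $|x_1|\ge\dots\ge|x_N|$, and we set $|x_0|=+\infty$. No order is imposed on $y$.

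## 2 Convex envelope

### 2.1 Preliminary results

Fix $x\in\mathbb R^N$. Let $T$ be the smallest integer in $\{1,\dots,k\}$ such that

$$\sum_{i>k-T}|x_i|\le T\,|x_{k-T}|.\tag{3}$$

It exists, since $T=k$ satisfies (3). Set

$$m=k-T,\qquad \tau=\frac1T\sum_{i>m}|x_i|.$$

**Lemma 1** *We have $|x_{m+1}|\le\tau\le|x_m|$, and the left inequality is strict if $T>1$.*

*Proof* The right inequality is (3). If $T=1$, the left one is clear. If $T>1$, then (3) fails for $T-1$, that is, $\sum_{i>m+1}|x_i|>(T-1)|x_{m+1}|$. Add $|x_{m+1}|$ to both sides. □

Hence $T$ is also the smallest integer satisfying this double inequality, which is the definition of $T(x)$ in [4]. We shall use only that $T=k-m\ge1$ and

$$|x_i|\ge\tau\ \ (i\le m),\qquad |x_i|\le\tau\ \ (i>m),\qquad \sum_{i>m}|x_i|=T\tau.\tag{4}$$

**Theorem 1** ([4, Theorem 1]) *The value $g^*(x)$ of problem (2) is*

$$V=\frac12\sum_{i\le m}x_i^2+\frac T2\,\tau^2=\frac12\sum_{i=1}^{k-T}x_i^2+\frac1{2T}\Big(\sum_{i=k-T+1}^N|x_i|\Big)^2.\tag{5}$$

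*Its set of maximizers $Y(x)$ consists exactly of the vectors $y$ such that*

$$\begin{cases}y_i=x_i&\text{if } i\le m,\\ y_i=\tau\operatorname{sign}(x_i)&\text{if } i>m\text{ and }x_i\ne0,\\ y_i\in[-\tau,\tau]&\text{if } i>m\text{ and }x_i=0.\end{cases}\tag{6}$$

*Proof* Let $y\in\mathbb R^N$. Among the indices $i>m$, choose a set $J$ of $T$ indices with the largest $|y_i|$. The set $\{1,\dots,m\}\cup J$ has $k$ elements, so

$$g(y)\ge\frac12\sum_{i\le m}y_i^2+\frac12\sum_{j\in J}y_j^2.\tag{7}$$

Let $s=\min_{j\in J}|y_j|$. Then

$$\sum_{i>m}|x_i|\,(|y_i|-s)\le\sum_{j\in J}\tau\,(|y_j|-s),\tag{8}$$

because the terms outside $J$ are non-positive, while on $J$ we have $|x_j|\le\tau$ and $|y_j|\ge s$. Adding $s\sum_{i>m}|x_i|=sT\tau$ to (8) gives

$$\sum_{i>m}x_iy_i\le\sum_{i>m}|x_i||y_i|\le\tau\sum_{j\in J}|y_j|.\tag{9}$$

Combine (7) with (9) and complete the squares:

$$\langle x,y\rangle-g(y)\ \le\ V-\frac12\sum_{i\le m}(y_i-x_i)^2-\frac12\sum_{j\in J}(|y_j|-\tau)^2\ \le\ V.\tag{10}$$

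Suppose that $y$ satisfies (6). Its first $m$ entries have magnitude at least $\tau$ and the others at most $\tau$, so $g(y)\le V$. Also $\langle x,y\rangle=2V$ by (4). Thus $y$ attains the bound $V$.

Conversely, suppose that $y$ attains $V$. Then the squares in (10) vanish and (9) is an equality. So $y_i=x_i$ for $i\le m$, and $|y_j|=\tau$ on $J$. By the choice of $J$, $|y_i|\le\tau$ for all $i>m$. Equality in (9) now reads $\sum_{i>m}(\tau|x_i|-x_iy_i)=0$. Each term is non-negative, hence zero, and (6) follows. □

*Remark 1* This is the full statement of [4]. The order constraints written under the supremum in [4, (23)] hold for every $y$, so that problem is (2). Formula [4, (24)] gives $y_i=0$ when $m<i\le k$ and $x_i=0$. In that case $x_k=0$, so $T=1$ and $\tau=0$, and (6) gives the same.

### 2.2 The convex envelope when $A$ is orthogonal

Define $Q(x)=g^*(x)-\frac12\|x\|^2$. By (5) and (4),

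$$Q(x)=-\frac12\sum_{i>k-T}x_i^2+\frac1{2T}\Big(\sum_{i>k-T}|x_i|\Big)^2=\frac12\sum_{i>m}|x_i|\,(\tau-|x_i|).\tag{11}$$

As in [4], an orthogonal $A$ is taken with normalized columns.

**Theorem 2** ([4, (34)–(36)]) *If $A^\top A=I$, then $G_k^{**}(x)=\frac12\|Ax-d\|^2+Q(x)$.*

*Proof* Write $G_k=h+\ell$, where $h=\frac12\|\cdot\|^2+\iota_{\|\cdot\|_0\le k}$ and $\ell(x)=\frac12\|Ax-d\|^2-\frac12\|x\|^2$. Choosing the support first and the entries second, we get

$$h^*(y)=\max_{\#I=k}\sum_{i\in I}\sup_{t\in\mathbb R}\big(ty_i-\tfrac12t^2\big)=g(y).$$

Since $A^\top A=I$, the function $\ell$ is affine. The affine minorants of $G_k$ are therefore those of $h$ shifted by $\ell$, and $G_k^{**}=h^{**}+\ell=g^*+\ell$. □

**Corollary 1** *The function $Q$ is non-negative and locally Lipschitz, and it vanishes exactly on the $k$-sparse vectors.*

*Proof* The function $g^*$ is convex and finite, hence locally Lipschitz, and so is $Q$. Each term of the last sum in (11) is non-negative. If all vanish, every non-zero $x_i$ with $i>m$ has magnitude $\tau$. By (4) there are at most $T$ of them, so $\|x\|_0\le k$. Conversely, if $\|x\|_0\le k$, then $T=1$ and $\tau=|x_k|$, so $Q(x)=0$. □

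## 3 The relaxation

Now let $A$ be arbitrary. The relaxation of [4] is

$$G_Q(x)=\tfrac12\|Ax-d\|^2+Q(x).$$

**Theorem 3** ([4, Theorem 2]) *A $k$-sparse local (respectively global) minimizer $\hat x$ of $G_Q$ is a local (respectively global) minimizer of $G_k$.*

*Proof* By Corollary 1, $G_Q\le G_k$ with equality at $\hat x$. Hence $G_k(\hat x)=G_Q(\hat x)\le G_Q(x)\le G_k(x)$ for all $x$ near $\hat x$ (respectively for all $x$). □

### 3.1 The subgradient

We use three standard facts.

- If $g$ is finite and convex, the subdifferential of $g^*$ at $x$ is the set of maximizers of $\langle x,\cdot\rangle-g$ [12, Theorem 23.5].
- The Clarke subgradient of a finite convex function is its subdifferential [6, Proposition 2.2.7].
- Adding a $C^1$ function to a locally Lipschitz function translates the Clarke subgradient by the gradient of the added function [6, Corollary 1 of Proposition 2.3.3].

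**Theorem 4** ([4, Theorem 3 and Corollary 3]) *The Clarke subgradient of $G_Q$ is*

$$\partial G_Q(x)=A^\top(Ax-d)-x+Y(x).$$

*Proof* The function $g$ is convex, as a maximum of convex functions. Apply the three facts to $G_Q=g^*+\frac12\|A\cdot-d\|^2-\frac12\|\cdot\|^2$. □

By (6), $Y(x)$ is convex, and it is a single point if $x$ has no zero entry. As the solution set of (2), it does not depend on how ties are broken when $x$ is sorted.

### 3.2 A numerical example

Take $k=3$ and $x=(5,3,-2,2,1,0)$. Condition (3) fails for $T=1$ and holds for $T=2$, so $m=1$ and $\tau=4$. Then $g^*(x)=57/2$, $Q(x)=7$ and $Y(x)=\{(5,4,-4,4,4,r):|r|\le4\}$.

## 4 The proximal operator

For $\rho>1$, let $\operatorname{prox}_{Q/\rho}(w)$ denote the minimizer of $Q+\frac\rho2\|\cdot-w\|^2$. In this section the coordinates are numbered so that $|w_1|\ge\dots\ge|w_N|$.

**Theorem 5** ([4, Theorem 5]) *There is a unique $\tau\ge|w_k|$ such that*

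$$\rho\sum_{i\le k}(\tau-|w_i|)_+=\sum_{i>k}(\rho|w_i|-\tau)_+.\tag{12}$$

*With this $\tau$,*

$$\operatorname{prox}_{Q/\rho}(w)=\frac{\rho w-y}{\rho-1},\qquad y_i=\begin{cases}\operatorname{sign}(w_i)\max(|w_i|,\tau)&\text{if } i\le k,\\ \operatorname{sign}(w_i)\min(\rho|w_i|,\tau)&\text{if } i>k.\end{cases}$$

*Proof* Both sides of (12) are continuous in $\tau$. On $[|w_k|,\infty)$ the left side increases strictly from $0$, while the right side is non-increasing and vanishes at $\rho|w_k|$. So $\tau$ exists, is unique, and satisfies $\tau\le\rho|w_k|$.

Put $x=(\rho w-y)/(\rho-1)$, and let $m<k$ be the number of indices with $|w_i|>\tau$. For $i\le m$ we have $x_i=y_i=w_i$. For $i>m$ we have

$$y_i=\operatorname{sign}(w_i)\min(\rho|w_i|,\tau),\qquad x_i=\operatorname{sign}(w_i)\frac{(\rho|w_i|-\tau)_+}{\rho-1},$$

and in particular $|x_i|\le\tau$. By (12),

$$(\rho-1)\sum_{i>m}|x_i|=\sum_{m<i\le k}\big[(\rho|w_i|-\tau)+\rho(\tau-|w_i|)\big]=(\rho-1)(k-m)\tau.$$

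Thus (4) holds with $T=k-m$, and $y$ satisfies (6). The proof of Theorem 1 used nothing else, so $y$ is a maximizer of (2) and $y\in\partial g^*(x)$.

Up to a constant, $Q+\frac\rho2\|\cdot-w\|^2$ equals $g^*+\frac{\rho-1}2\|\cdot\|^2-\rho\langle w,\cdot\rangle$. This function is strictly convex and has the subgradient $y+(\rho-1)x-\rho w=0$ at $x$. Hence $x$ is its unique minimizer. □

When $|w_k|<\rho|w_{k+1}|$, collecting the non-zero terms of (12) and solving for $\tau$ gives the expression in [4, (55)].

## 5 Conclusion

The main theorem of [4], including the description of all maximizers, follows from the single estimate (10). The estimate comes from testing $g(y)$ on the $m$ indices where $x$ is largest, together with the $k-m$ remaining indices where $y$ is largest. The convex envelope, the subgradient and the proximal operator are short consequences.
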